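# A Short Proof of Robust Stability for Linear Event-triggered Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the static event-triggering theorems of Tripathy, Kar and Paul for linear systems with bounded uncertainty in the system matrix. Under their Riccati design and its positivity conditions, the closed loop is input-to-state stable with respect to the measurement error. With their triggering rule it is exponentially stable and has a positive minimum inter-event time. The gains and thresholds are unchanged. One identity for the open-loop matrix treats both matched and unmatched uncertainty. The inter-event bound follows from the fact that a chord is no longer than its arc, which replaces the usual differentiation of the error-to-state ratio and gives the same constant.

**Index Terms:** Event-triggered control; robust control; input-to-state stability; inter-event time.

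## I. Introduction

A controller that shares a network should transmit only when necessary. Event-triggered control does this by holding the input until the measurement error reaches a threshold. Tabuada [2] showed that a threshold relative to the state turns input-to-state stability (ISS) into stability of the sampled loop, and that the events do not accumulate. Girard [3] added an internal variable to postpone the events. For uncertain plants, Petersen and Hollot [4] obtained robust gains from a Riccati equation, and Lin [5] obtained them from an optimal control problem whose cost contains the uncertainty bound. Tripathy, Kar and Paul [1] combined Lin's gains with these triggering rules.

The main results of [1] concern the static rule. Its Theorem 1 treats matched uncertainty and its Theorem 2 treats unmatched uncertainty. Its Theorem 3 bounds the inter-event time, which is needed for the first two to hold for all time. The two uncertainty classes are handled by separate calculations from Hamilton–Jacobi–Bellman (HJB) conditions. The inter-event bound follows [2]: the ratio $\|e\|/\|x\|$ is differentiated and compared with the solution of a quadratic differential equation. Recent work still argues this way [6, Theorem 2], [7, Appendix A].

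This paper proves all three theorems from two observations. First, every uncertainty is matched for a larger input matrix, and an identity for the *open-loop* matrix does not depend on which inputs are applied. Second, both $\|e\|$ and $\|x\|$ are bounded by lengths of pieces of a single path.

The completion of a square used below is classical [4], [5], and the quadratic Lyapunov estimate is that of [1], [2]. The larger input matrix is Lin's, and it appears in [1, Example 2] as a way to compute the gains. The path argument adapts the proof of the Gehring–Palka lower bound for the quasihyperbolic distance [8]. No result of these papers is used in the proofs.

*Summary of contribution:*

- The matched theorem is derived from the Riccati equation alone.
- The unmatched theorem, under the positivity condition of [1], follows by substitution.
- Tabuada's inter-event bound for linear systems is obtained without differentiating a norm or dividing by $\|x\|$.

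*Organization of paper:* Section II gives the model and the identity. Section III proves the three theorems. Section IV draws a consequence for dynamic triggering with a quadratic filter. Section V contains an example and a comparison of proofs, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Inequalities between symmetric matrices are in the semidefinite order. Solutions are absolutely continuous, and differential relations hold almost everywhere. Numbered items of [1] refer to its arXiv version.

## II. Preliminaries & problem statement

### A. Preliminaries

*1) Input to state stability:* We use the Lyapunov definition adopted in [1].

**Definition 1.** A system with state $x$ and input $e$ is ISS if there are a differentiable function $V$ and class $K_\infty$ functions $\alpha_1,\alpha_2,\alpha_3,\gamma$ such that

$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad \dot V\le-\alpha_3(\|x\|)+\gamma(\|e\|).$$

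*2) System uncertainty:* The plant is

$$\dot x=Ax+Bu,\qquad A=A_0+\Delta, \tag{1}$$

where $A_0$ and $B\ne0$ are known. The matrix $\Delta=\Delta(p)$ depends on an unknown parameter $p$ and may vary measurably in time.

In the *matched* case there are known matrices $R>0$ and $F\ge0$ with

$$\Delta=B\phi,\qquad \phi^TR\phi\le F. \tag{2}$$

In the *unmatched* case $B$ has full column rank. Put $B^+=(B^TB)^{-1}B^T$ and $\Pi=I-BB^+$. There are known $F_u$, $H$ and $\alpha>0$ with

$$(B^+\Delta)^T(B^+\Delta)\le F_u,\qquad \alpha^{-2}\Delta^T\Delta\le H. \tag{3}$$

In both cases $A$ is bounded.

*3) Controller design:* The gains of [1] are linear quadratic regulator gains, computed from a positive definite solution $S$ of a Riccati equation. In the matched case, with state weight $F+Q$ and input weight $R$, the equations [1, (25), (26)] read

$$SA_0+A_0^TS+F+Q=K^TRK,\qquad K=-R^{-1}B^TS. \tag{4}$$

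As in [1], set

$$Q_1=Q+(F-\phi^TR\phi)+(K+\phi)^TR(K+\phi). \tag{5}$$

Under (2) we have $Q_1\ge Q$.

In the unmatched case, with design constants $\rho,\beta>0$, the equations [1, (31), (32)] read

$$\begin{gathered}
SA_0+A_0^TS+F_u+\rho^2H+\beta^2I=K^TK+\rho^2L^TL,\\
K=-B^TS,\qquad L=-\alpha\rho^{-2}\Pi S.
\end{gathered}\tag{6}$$

Only $K$ is applied to the plant. (The factor $\rho^{-2}$ in the minimizing gain $L$ is misprinted as $\rho^2$ in [1, (32)]; compare [1, (30)].)

**Lemma 1.** *For any matrices satisfying (4), with $S$ symmetric and $R>0$, and for any $\phi$, the matrix $A=A_0+B\phi$ satisfies*

$$SA+A^TS=2K^TRK-Q_1. \tag{7}$$

*Proof.* Since $SB=-K^TR$, both sides equal $K^TRK-F-Q-K^TR\phi-\phi^TRK$, the left by (4) and the right by (5). ∎

### B. Problem description and statement

On $[t_k,t_{k+1})$ the input is held at $u=Kx(t_k)$. With the measurement error $e(t)=x(t_k)-x(t)$, the closed loop is

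$$\dot x=(A+BK)x+BKe. \tag{8}$$

This is [1, (19)]. It is also [1, (20)], where the terms containing $L$ cancel. The static rule is

$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ \|x(t_k)-x(t)\|\ge\mu\|x(t)\|\}. \tag{9}$$

We put $t_{k+1}=\infty$ if this set is empty, or if $x(t_k)=0$, in which case the state stays at zero. The threshold is

$$\mu=\frac{\sigma q}{2g},\qquad g=\|SBK\|,\qquad 0<\sigma<1, \tag{10}$$

where $q>0$ is specified in the theorems. Note that $g>0$, because $S>0$ and $B\ne0$.

**Problem statement:** Show that (8) is ISS with respect to $e$, and that under (9) the state tends to zero and the events are uniformly separated.

## III. Static event-triggered robust control

Theorems 1–3 below correspond to Theorems 1–3 of [1]. The proof of Theorem 3 does not use the other two.

**Theorem 1.** *Assume (2), and let $S>0$ and $K$ satisfy (4). Let $q>0$ be such that $Q_1\ge qI$ at all times, and put $V=x^TSx$.*

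*(a) The system (8) is ISS. For every input $e$,*

$$\dot V\le-\frac q2\|x\|^2+\frac{2g^2}{q}\|e\|^2. \tag{11}$$

*(b) Under (9) and (10), every solution exists on $[0,\infty)$ and satisfies $\dot V\le-(1-\sigma)q\|x\|^2$. Hence*

$$V(x(t))\le V(x(0))\exp\left(-\frac{(1-\sigma)q}{\lambda_{\max}(S)}\,t\right). \tag{12}$$

*Proof.* Since $K^TRK=-SBK$, Lemma 1 gives

$$SA+A^TS+2SBK\le-qI. \tag{13}$$

Therefore, along (8),

$$\dot V=x^T(SA+A^TS+2SBK)x+2x^TSBKe\le-q\|x\|^2+2g\|x\|\|e\|.$$

The last term is at most $\frac q2\|x\|^2+\frac{2g^2}q\|e\|^2$, which proves (a). Under (9) we have $\|e\|\le\mu\|x\|$, so the same term is at most $\sigma q\|x\|^2$. This gives the differential inequality in (b), and (12) follows from $V\le\lambda_{\max}(S)\|x\|^2$. Solutions exist for all time because the dynamics between events are linear and, by Theorem 3, the events do not accumulate. ∎

**Remark 1.** For a fixed parameter $p$, the choice $q=\lambda_{\min}(Q_1)$ gives exactly the threshold $\mu_1$ of [1, (42)] and the ISS functions of [1, (38), (39)]. If $Q>0$, the choice $q=\lambda_{\min}(Q)$ is valid for every admissible uncertainty and needs no knowledge of $p$.

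**Theorem 2.** *Assume (3), and let $S>0$, $K$ and $L$ satisfy (6). Suppose that $Q_2=\beta^2I-2\rho^2L^TL$ is positive definite. Then (a) and (b) of Theorem 1 hold with $q=\lambda_{\min}(Q_2)$, for which $\mu$ is the threshold $\mu_2$ of [1].*

*Proof.* In (2) and (4), replace $B,\ \phi,\ K,\ R,\ F,\ Q$ by

$$\begin{bmatrix}B&\alpha\Pi\end{bmatrix},\quad
\begin{bmatrix}B^+\Delta\\ \alpha^{-1}\Delta\end{bmatrix},\quad
\begin{bmatrix}K\\ L\end{bmatrix},\quad
\begin{bmatrix}I&0\\0&\rho^2I\end{bmatrix},\quad
F_u+\rho^2H,\quad \beta^2I.$$

Then (4) becomes (6), and (2) holds by (3) and $BB^++\Pi=I$. The matrix $A$ is unchanged. Lemma 1 and $Q_1\ge Q$ give

$$SA+A^TS\le2K^TK+2\rho^2L^TL-\beta^2I=-2SBK-Q_2.$$

This implies (13), and the proof of Theorem 1 applies unchanged from there. ∎

### Minimum time interval between consecutive events

**Theorem 3.** *Let $L_1,L_2>0$ satisfy $\|A+BK\|\le L_1$ and $\|BK\|\le L_2$ at all times, and let $\mu>0$. Suppose that $x(t_k)\ne0$, that the input is held at $Kx(t_k)$ on $[t_k,T]$, and that $\|x(t_k)-x(T)\|\ge\mu\|x(T)\|$. Then*

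$$T-t_k\ \ge\ \tau:=\int_0^{\mu/(1+\mu)}\frac{dz}{L_1(1-z)+L_2z}\ >\ 0. \tag{14}$$

*In particular, the rule (9) gives $t_{k+1}-t_k\ge\tau$.*

*Proof.* Consider the path that follows the state from $x(t_k)$ to $x(T)$ and then goes straight to the origin. With $\ell(t)=\int_{t_k}^t\|\dot x(s)\|\,ds$, its length is $D=\ell(T)+\|x(T)\|>0$. The point $x(t)$ cuts the path into two pieces, and each is at least as long as its chord:

$$\|e(t)\|\le\ell(t),\qquad \|x(t)\|\le D-\ell(t).$$

By (8), the fraction travelled, $z=\ell/D\in[0,1]$, therefore satisfies

$$\dot z=\|\dot x\|/D\le L_1(1-z)+L_2z.$$

It starts at $0$, and $z(T)\ge\mu/(1+\mu)$ because $\ell(T)\ge\mu\|x(T)\|$. Dividing by the right side and integrating over $[t_k,T]$ gives (14). By continuity, a finite $t_{k+1}$ is an admissible $T$. ∎

**Remark 2.** The substitution $z=y/(1+y)$ gives

$$\tau=\int_0^\mu\frac{dy}{L_1+(L_1+L_2)y+L_2y^2}
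=\frac1{L_1-L_2}\ln\frac{L_1(1+\mu)}{L_1+\mu L_2}, \tag{15}$$

with the value $\mu/((1+\mu)L_1)$ when $L_1=L_2$. Thus $\tau$ is the time that the solution of the comparison equation [1, (57)] takes to go from $0$ to $\mu$. This is the bound derived in [2] and in the proof of [1, Theorem 3]. The closed form printed in [1, (53)] evaluates this time incorrectly and must be replaced by (15); see Section V.

## IV. Dynamic event-triggered robust control

The proof of the main results is now complete. Theorem 3 assumes nothing about the size of the error before time $T$, so it also applies to dynamic rules. We take the filter [1, (58)] with the quadratic functions in (11):

$$\dot\eta=-b(\eta)+\frac{\sigma q}{2}\|x\|^2-\frac{2g^2}{q}\|e\|^2,\qquad \eta(0)\ge0. \tag{16}$$

Here $b$ is a locally Lipschitz class $K_\infty$ function, extended by zero to negative arguments. The argument below is Girard's [3], with Theorem 3 supplying the inter-event bound.

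**Theorem 4.** *Assume the hypotheses of Theorem 1 or Theorem 2, with $\mu$ as in (10). Let $\theta>0$, let $\eta$ obey (16), and replace the condition in (9) by $\eta+\theta(\mu\|x\|-\|e\|)\le0$. Then $t_{k+1}-t_k\ge\tau$, and $(x,\eta)=0$ is globally asymptotically stable in the region $\eta\ge0$.*

*Proof.* Between events, $\|e\|\le\mu\|x\|+\eta/\theta$. Whenever $\eta\le0$, this and (16) give $\dot\eta\ge\frac q2(\sigma-\sigma^2)\|x\|^2\ge0$. Hence $\eta$ stays nonnegative. An event therefore requires $\|e\|\ge\mu\|x\|$, and Theorem 3 applies. Adding (11) and (16) gives

$$\frac d{dt}(V+\eta)\le-\frac{(1-\sigma)q}{2}\|x\|^2-b(\eta).$$

On $\eta\ge0$, the function $V+\eta$ is positive definite and radially unbounded, and the right side is negative definite. Lyapunov's direct method gives the claim. ∎

**Remark 3.** The proof of [1, Theorem 4] passes to a different filter, of first degree in the norms [1, (60)], which is also used in [1, Theorem 5]. No claim is made here about that filter.

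## V. Example and comparisons

### A. Example

Take the scalar data $A_0=-1$, $B=R=1$, $Q=3$, $F=\phi=0$ and $\sigma=1/2$. Then

$$S=1,\quad K=-1,\quad q=Q_1=4,\quad \mu=1,\quad L_1=2,\quad L_2=1.$$

Between events, $x(t_k+s)=(2\exp(-s)-1)\,x(t_k)$. The next event occurs when the state has halved, at $s=\ln(4/3)\approx0.288$. This equals (15), so the bound is attained.

The expression [1, (53)] gives $2\ln\big(20/(\sqrt{17}-3)\big)\approx5.76$ for these data. It is therefore not a lower bound as printed.

### B. Comparison of the proofs

| Step | Earlier proofs | This paper |
|---|---|---|
| Matched uncertainty | HJB equation, stationarity of the Hamiltonian, completion of a square [1] | The square alone (Lemma 1) |
| Unmatched uncertainty | A second expansion of $\dot V$, using three further optimality conditions and two cross-term bounds [1] | A substitution in Lemma 1 |
| Separation of events | Derivative of a quotient of norms, a quadratic differential inequality, the comparison lemma [1], [2], [6], [7] | Two chord inequalities and one integration |

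A complete version of the quotient argument must also show that $x$ never vanishes and deal with points where $\|e\|$ is not differentiable. Neither issue arises in the path argument.

## VI. Conclusion

The static event-triggering theorems of [1] follow from one matrix identity and one comparison of chords with arcs. The proof keeps the original hypotheses, gains and thresholds, and it allows measurable time-varying uncertainty within the given bounds. It also gives the correct closed form of the inter-event bound, which a scalar example attains.

## References

[1] N. S. Tripathy, I. N. Kar and K. Paul, "Model based robust control law for linear event-triggered system," arXiv:1412.8365, 2014.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automat. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[3] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Automat. Control*, vol. 60, no. 7, pp. 1992–1997, 2015.

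[4] I. R. Petersen and C. V. Hollot, "A Riccati equation approach to the stabilization of uncertain linear systems," *Automatica*, vol. 22, no. 4, pp. 397–411, 1986.

[5] F. Lin, *Robust Control Design: An Optimal Control Approach*. Wiley, 2007.

[6] C. De Persis, R. Postoyan and P. Tesi, "Event-triggered control from data," arXiv:2208.11634, 2022.

[7] A. Tariverdi, "Physics-based communication compression via Lyapunov-weighted event-triggered control," arXiv:2512.03604, 2025.

[8] F. W. Gehring and B. P. Palka, "Quasiconformally homogeneous domains," *J. Analyse Math.*, vol. 30, pp. 172–199, 1976.
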